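# Crime and Misplaced Blame: How Much Misclassification Explains a Rejected Judge Design?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Validity tests can reject a valid judge design when the treatment is misclassified. I ask how much misclassification is needed to reproduce exactly the data from a genuine violation that alters at most a share $\eta$ of each judge's cases. With a binary outcome, a rate of $5\eta/\kappa$ suffices if the unaltered design's potential outcome probabilities lie in $[\kappa,1-\kappa]$. A rate of $5\sqrt\eta$ suffices if no observed cell probability is below $5\sqrt\eta$. Neither bound depends on the number of judges $J$, and neither order can be improved. If misclassification must preserve the ranking of judges, or if the outcome takes three or more values, the worst case is instead of order $\eta J$ (for small $\eta J$ and cell probabilities bounded away from zero). In those two settings, for $\eta\le1/10$ and $J\ge4/\eta$, some violations cannot be explained by any misclassification.

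## 1 Introduction

Judge designs are commonly defended by testing the restrictions that random assignment, exclusion and monotonicity place on outcomes and treatments (Frandsen, Lefgren and Leslie, 2023; Coulibaly et al., 2024). Possebom (2021) points out that these restrictions can fail in a valid design. The researcher may record the trial ruling while the outcome responds to the final ruling, and the two differ in 4.4% of his São Paulo cases. A researcher who faces a rejection can therefore blame the appeals process.

In this paper, I ask how far this excuse goes. Given a distribution of the data, I look for the smallest misclassification rate under which a valid design generates it. As in Possebom (2021), misclassification may depend on the judge and on the outcome. I compare this rate with the size $\eta$ of the violation, that is, the share of each judge's cases that must be altered to reach a valid design.

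A natural guess is that the excuse weakens as judges are added. Misclassification cannot change any judge's outcome distribution, so each discrepancy between two judges requires additional compliers between them, and these requirements accumulate. I show that the guess is right when misclassification preserves the ranking of judges, which is the discrete counterpart of Possebom's sign restriction. The worst case is then of order $\eta J$.

Once appeals may reorder the judges, the answer depends on the number of outcome values.

First, with a binary outcome, nothing accumulates. Under either condition in the abstract, every small violation is observationally equivalent to a small amount of misclassification, however many judges there are. A test that tolerates misclassification then has no power against violations of comparable size, at any sample size.

Second, with three or more outcome values, reordering does not help in the worst case. Moreover, if judges' outcome distributions are drawn independently with bounded densities, the probability that any misclassification explains them vanishes as $J$ grows. The reason is geometric. One sweep of an interval meets every point in it, but no short path meets many scattered points in a plane.

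I also give closed-form bounds on the required rate and a finite-sample test that allows for misclassification. To illustrate magnitudes, I calibrate an example to the São Paulo recidivism and reversal rates.

The work closest to mine is Possebom (2021, Section 3 and Appendices B and C), who shows that misclassification can cause rejections but does not ask which ones. The restrictions of a correctly measured design are due to Heckman and Vytlacil (2005), Kitagawa (2015) and Coulibaly et al. (2024). Ura (2018) bounds the share of compliers by a total variation distance, and Tommasi and Zhang (2024) extend this idea to multivalued instruments. Ban, Kédagni and Acerenza (2026) derive a sharp testable implication for a binary instrument that is independent of the misclassification decision. A recent preprint (arXiv:2612.43978) studies false rejections that arise when sampling error makes judges hard to rank, whereas my reordering occurs in the population. I know of no earlier comparison between the size of a violation and the misclassification that mimics it.

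Technically, the problem resembles routing with time windows (Tsitsiklis, 1992). Cutting time into blocks and making up for detours with extra speed is a device used there by Frederickson and Wittman (2012).

Section 2 presents the model, and Section 3 contains the main results. Section 4 discusses estimation, Section 5 gives the illustration, and Section 6 concludes. Proofs are in the Appendix.

## 2 Econometric Framework

The instrument $Z\in\{1,\dots,J\}$ is the identity of the trial judge. The outcome takes $K\ge2$ values, labeled $0,1$ when $K=2$ and $1,\dots,K$ otherwise. The model is

$$Y=Y_1D+Y_0(1-D),\qquad D=\mathbf 1\{U\le P_D(Z)\},\tag{1}$$

where $D$ is the final ruling. The researcher observes $(Y,T,Z)$, where $T\in\{0,1\}$ is the trial ruling. The data are summarized by the *cells*

$$\pi_j(y,d)=\mathbb P[Y=y,T=d\mid Z=j].$$

Let $f_j$ be judge $j$'s outcome distribution and $P_T(j)=\mathbb P[T=1\mid Z=j]$. The marginal treatment effect (MTE) is $\mathbb E[Y_1-Y_0\mid U=u]$, and TV denotes total variation distance.

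**Assumption 1.** $Z$ is independent of $(Y_0,Y_1,U)$.

**Assumption 2.** $U$ is uniform on $[0,1]$.

These are the usual conditions, and they do not restrict $T$. A *valid design* is an array of distributions of $(Y,D)$ given $Z=j$ generated by (1) under Assumptions 1 and 2.

**Definition 1.** An *explanation* of $\pi$ is a distribution of $(Y_0,Y_1,U,T,Z)$, together with a function $P_D$, that satisfies (1) and Assumptions 1 and 2 and reproduces the distribution of $(Y,T,Z)$. Its misclassification rates are $e_j=\mathbb P[T\ne D\mid Z=j]$. Define

$$\varepsilon^{\max}=\inf\ \max_j e_j,\qquad \varepsilon^{\rm avg}=\inf\ \sum_j\mathbb P[Z=j]\,e_j,$$

where the infima are over explanations and equal $+\infty$ if there is none.

Clearly $\varepsilon^{\rm avg}\le\varepsilon^{\max}$. I prove upper bounds for the larger quantity and the matching lower bounds for the smaller one.

The next assumption is imposed only where stated.

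**Assumption 3.** If $P_T(j)<P_T(k)$, then $P_D(j)\le P_D(k)$.

Assumption 3 corresponds to Assumption 5 in Possebom (2021), which his bounded-ratio condition implies. It fails whenever a judge who is slightly stricter at trial is reversed sufficiently more often.

**Definition 2.** The data are an $(\eta,\kappa)$*-violation*, with $\eta>0$ and $\kappa\ge0$, if some valid design $\pi^\circ$, called the benchmark, satisfies

$$\mathrm{TV}(\pi_j,\pi_j^\circ)\le\eta\ \text{ for all } j,\qquad \mathbb P[Y_d=y\mid U=u]\ge\kappa\ \text{ for all } d,y,u.$$

The first condition covers any failure of monotonicity, exclusion or random assignment that affects at most a share $\eta$ of each judge's cases. The second says that the benchmark's outcomes are never nearly deterministic given $U$. It is vacuous when $\kappa=0$.

## 3 Explaining a Rejection with a Misclassified Treatment

Data that have an explanation with $\max_je_j\le\varepsilon$ are an $(\varepsilon,0)$-violation. My goal is to find out when a converse holds.

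Two inequalities constrain every explanation:

$$\mathrm{TV}(f_j,f_k)\le|P_D(j)-P_D(k)|,\qquad |P_D(j)-P_T(j)|\le e_j.\tag{2}$$

The first holds because switching judges changes outcomes only for compliers. Think of $P_D$ as time. An explanation must visit all the distributions $f_j$ at no more than unit speed, reaching $f_j$ within $e_j$ of time $P_T(j)$.

The first result shows that, with a binary outcome, such a route can be found for any number of judges.

**Proposition 1 (Binary outcome).** *Let $K=2$ and let the data be an $(\eta,\kappa)$-violation.*

*(i) If $\kappa>0$, there is an explanation with $\max_je_j\le5\eta/\kappa$.*

*(ii) If every cell is at least $5\sqrt\eta$, there is an explanation with $\max_je_j\le5\sqrt\eta$.*

*Proof.* I cut the benchmark's path into blocks and add two detours to each block. By the intermediate value theorem, the new path meets every judge in the block. Appendix A.2 has the details. ∎

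The explanation reproduces the entire joint distribution of $(Y,T,Z)$. This has an immediate consequence for testing.

**Corollary 1 (No power).** *Let $K=2$ and $\kappa>0$. Consider any test, based on a random sample of $(Y,T,Z)$, that has level $\alpha$ whenever the data have an explanation with $\max_je_j\le\varepsilon$. At every $(\eta,\kappa)$-violation with $\eta\le\kappa\varepsilon/5$, it rejects with probability at most $\alpha$.*

*Proof.* By Proposition 1(i), such data satisfy the null hypothesis. ∎

One may object that the explanation uses implausible misclassification or extreme treatment effects. The next result addresses three such objections, one at a time.

**Corollary 2 (Restricted explanations).** *Let $K=2$.*

*(i) Suppose an explanation has $\max_je_j\le\varepsilon$ and every cell is at least $2\varepsilon$. Then there is an explanation with $D\le T$ and $\max_je_j\le3\varepsilon$.*

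*(ii) Suppose an explanation has $\max_je_j\le\varepsilon\le\nu^2$, where $\nu>0$. Suppose also that every cell is at least $\nu$, and that $\mathrm{Cov}(Y,T\mid Z=j)$ is at least $\nu$ for all $j$ or at most $-\nu$ for all $j$. Then there is an explanation with $\max_je_j\le\varepsilon/\nu^2$ in which $T$ is independent of $(Y_0,Y_1,U)$ given $(D,Z)$.*

*(iii) Suppose the benchmark in Proposition 1(i) has $|\mathrm{MTE}|\le M/2$, with $M\le1$ and $4\eta\le\kappa M$. Then there is an explanation with $|\mathrm{MTE}|\le M$ and $\max_je_j\le9\eta/(\kappa M)$.*

*Proof.* See Appendix A.3. ∎

Under these conditions, the conclusion survives if only punishments can be reversed, if misclassification is non-differential, or if the MTE is capped. The construction does, however, use an MTE that oscillates rapidly.

The second result holds for every outcome and keeps the ranking of judges. Its bound grows with $J$.

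**Proposition 2 (Preserving the ranking).** *Let $K\ge2$ and let the data be an $(\eta,0)$-violation whose cells are at least $8\eta J$. There is an explanation that satisfies Assumption 3 and has $\max_je_j\le8\eta J$.*

*Proof.* I repair the inequalities between consecutive judges and accumulate the repairs. See Appendix A.4. ∎

The third result shows that these orders are attained. I read $\eta/0$ as $+\infty$.

**Proposition 3 (Lower bounds).** *Fix $\eta\in(0,1/10]$, $J\ge4$ and $\kappa\in[0,1/(2K)]$. For each statement below, there is an $(\eta,\kappa)$-violation with $J$ judges and all cells at least $1/(10K)$ for which it holds.*

*(i) For $K=2$: $\varepsilon^{\rm avg}\ge\frac1{96}\min\{\eta J,\ \eta/\kappa,\ \sqrt\eta\}$.*

*(ii) For $K=2$: every explanation satisfying Assumption 3 has an average rate of at least $\eta J/5$, and there is no such explanation if $J\ge4/\eta$.*

*(iii) For $K\ge3$: $\varepsilon^{\rm avg}\ge\eta J/42$, and there is no explanation at all if $J\ge4/\eta$.*

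*Proof.* Appendix A.5 constructs the three examples. ∎

Together, Propositions 1–3 determine the worst case.

**Corollary 3 (Worst-case rates).** *Fix $\eta\le10^{-4}$, $J\ge4$ and $\kappa\in[0,1/(2K)]$. Consider all $(\eta,\kappa)$-violations with $J$ judges and cells at least $1/(10K)$. Up to universal constants, the largest required rate, whether maximal or average, is:*

| | *Ranking may change* | *Assumption 3 imposed* |
|---|---|---|
| $K=2$ | $\min\{\eta J,\ \eta/\kappa,\ \sqrt\eta\}$ | $\eta J$ |
| $K\ge3$ | $\eta J$ | $\eta J$ |

*The three entries $\eta J$ apply when $\eta J\le1/(80K)$, and they become infinite when $\eta J\ge4$.*

*Proof.* The cell condition in Proposition 1(ii) holds because $5\sqrt\eta\le1/20$. The one in Proposition 2 holds when $\eta J\le1/(80K)$. If $K=2$ and this inequality fails, then $8\eta J>5\sqrt\eta$, so Proposition 2 is not needed for the first entry. Proposition 3 gives the lower bounds. ∎

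The last result of this section shows that, with three outcome values, unexplainable data are not special constructions.

**Proposition 4 (Random violations).** *Let $K\ge3$ and $J\ge2$. Suppose the vectors $(f_j(1),f_j(2))$ are drawn independently across judges, with densities bounded by $B$. The probability that an explanation exists is at most $J(6B/J)^{J-1}$.*

*Proof.* I apply a standard first-moment bound for the shortest path through random points, a problem that goes back to Beardwood, Halton and Hammersley (1959). See Appendix A.6. ∎

For example, record whether a defendant reoffends in the first year, in the second year, or not at all. Let judges have independent direct effects on the first two probabilities, uniform on a small square. With enough judges, no misclassification explains the data. Yet if the outcome is collapsed to recidivism within two years, Proposition 1 applies under its conditions, and a small amount of misclassification explains everything.

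## 4 Estimation

In this section, I give bounds on $\varepsilon^{\max}$ that require no benchmark. For $K=2$, write

$$q_j=P_T(j),\qquad r_j=\mathbb P[Y=1\mid Z=j],\qquad t_j=\mathbb P[Y\ne T\mid Z=j],$$

and define

$$V_\kappa=\max_{j,k}\big\{|r_j-r_k|+|t_j-t_k|-(1-2\kappa)|q_j-q_k|\big\}.$$

The quantity $V_0$ is zero exactly when the data are a valid design.

For any $K$, suppose judge $j$ contributes $n_j$ independent cases. Let hats denote sample frequencies, and set $b_j=\sqrt{\log(4^KJ/\alpha)/(2n_j)}$. For a nonempty set $S$ of judges, let $L(S)$ be the length of a minimum spanning tree with edge lengths $[\mathrm{TV}(\hat f_j,\hat f_k)-b_j-b_k]^+$. Let

$$R(S)=\max_{j\in S}\big(\hat P_T(j)+b_j\big)-\min_{j\in S}\big(\hat P_T(j)-b_j\big).$$

**Proposition 5 (Computable bounds).**

*(i) For $K=2$, $\varepsilon^{\max}\ge V_0/4$. Moreover, $\varepsilon^{\max}\le3V_\kappa/\kappa$ for every $\kappa\in(0,1/2]$ such that all cells are at least $3V_\kappa/\kappa$.*

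*(ii) For any $K$, with probability at least $1-\alpha$, every explanation and every set $S$ satisfy*

$$L(S)\le\min\{1,\ R(S)+2\max_je_j\}.$$

*Proof.* See Appendix A.7. ∎

Consequently, $[L(S)-R(S)]/2$ is a lower confidence bound for $\varepsilon^{\max}$, even if $S$ is chosen from the data. Finding $L(S)>1$ rejects the design under every misclassification mechanism. The procedure is demanding: its edges are informative about discrepancies of size $\eta$ only when caseloads are of order $\eta^{-2}\log J$.

## 5 Numerical Illustration

I calibrate an example to two figures in Possebom (2021): a recidivism rate of 33.6% and a reversal rate of 4.4%. I use the latter as a cap for each judge. This exercise does not reanalyze his data.

Suppose punishment has no effect, and $Y$ is independent of $T$ given the judge. Judges violate exclusion by moving recidivism directly, so that $r_j\in[m-h,m+h]$ with $m\in[1/4,1/2]$. Appendix A.8 shows that

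$$\varepsilon^{\max}\le h\Big(1+\frac1{2m}\Big),\tag{3}$$

provided no cell is below the right-hand side.

Take $m=0.336$, $h=0.0175$ and trial punishment rates in $[0.25,0.75]$. The bound is $0.0436$. Hence, any pattern of direct effects of up to 1.75 percentage points, for any number of judges, is reproduced by a valid design in which no judge is reversed more than 4.4% of the time.

Under Assumption 3, the same cap already fails for 18 judges with distinct punishment rates whose effects alternate between $+h$ and $-h$. By (2), their true propensity scores would have to span $17\times0.035=0.595$, while the cap allows only $0.5+2\times0.044=0.588$.

## 6 Conclusion

I determine, up to constants and for small violations with cells bounded away from zero, how much misclassification it takes to mimic a violation of a judge design. With a binary outcome and no restriction on the ranking of judges, the amount is bounded uniformly in the number of judges. With a fixed ranking or a richer outcome, it can grow in proportion to that number.

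A researcher who wants to tell appeals from invalidity can therefore defend a ranking restriction or record a finer outcome. I have not optimized the constants, and I do not know the best test for small caseloads.

## References

Ban, K., D. Kédagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358.

Beardwood, J., J. Halton and J. Hammersley (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society* 55, 299–327.

Coulibaly, M., Y.-C. Hsu, I. Mourifié and Y. Wan (2024). A sharp test for the judge leniency design. arXiv:2405.06156.

Frandsen, B., L. Lefgren and E. Leslie (2023). Judging judge fixed effects. *American Economic Review* 113, 253–277.

Frederickson, G. and B. Wittman (2012). Approximation algorithms for the traveling repairman and speeding deliveryman problems. *Algorithmica* 62. arXiv:0905.4444.

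Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73, 669–738.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83, 2043–2063.

McShane, E. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 837–842.

Possebom, V. (2021). Crime and mismeasured punishment: Marginal treatment effect with misclassification. arXiv:2106.00536.

*Testing the judge leniency design: When judges are hard to rank* (2027). arXiv:2612.43978.

Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. *Journal of Econometrics* 238.

Tsitsiklis, J. (1992). Special cases of traveling salesman and repairman problems with time windows. *Networks* 22, 263–282.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9, 1335–1370.

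## Appendix A: Proofs of the Main Results

Throughout, $p_j=P_D(j)$ and $q_j=P_T(j)$. I call cells with $d=1$ treated and cells with $d=0$ untreated.

### A.1 Three lemmas

Part (i) of the first lemma is the known characterization of valid designs (Kitagawa, 2015; Coulibaly et al., 2024). I include the construction because I use it later.

**Lemma A.1.**

*(i) An array of distributions $\rho_j(y,d)$ is a valid design if and only if, in some ordering of the judges, all treated cells are nondecreasing and all untreated cells are nonincreasing.*

*(ii) The design $\rho$ of any explanation has outcome distributions $f_j$ and satisfies $e_j\ge\sum_y|\rho_j(y,1)-\pi_j(y,1)|$. Conversely, any valid design with outcome distributions $f_j$ extends to an explanation with equality for every $j$.*

*Proof.* (i) Necessity follows from $\rho_j(y,1)=\mathbb P[Y_1=y,U\le p_j]$ and $\rho_j(y,0)=\mathbb P[Y_0=y,U>p_j]$.

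For sufficiency, label the judges in the given order and set $p_j=\sum_y\rho_j(y,1)$. For $u\in(p_j,p_{j+1}]$, let

$$\mathbb P[Y_1=y\mid U=u]=\frac{\rho_{j+1}(y,1)-\rho_j(y,1)}{p_{j+1}-p_j},\qquad \mathbb P[Y_0=y\mid U=u]=\frac{\rho_j(y,0)-\rho_{j+1}(y,0)}{p_{j+1}-p_j}.$$

Below $p_1$, give both potential outcomes the distribution $\rho_1(\cdot,1)/p_1$. Above $p_J$, give both the distribution $\rho_J(\cdot,0)/(1-p_J)$. Empty intervals need no definition. Integrating over $u$ returns $\rho$.

(ii) We have $|\rho_j(y,1)-\pi_j(y,1)|\le\mathbb P[Y=y,T\ne D\mid Z=j]$, which gives the inequality. For the converse, work within each pair $(j,y)$. Obtain $T$ by flipping, at random, a mass $|\rho_j(y,1)-\pi_j(y,1)|$ of rulings in the required direction. ∎

When $K=2$, a distribution of $(Y,D)$ is determined by $p=\mathbb P[D=1]$, $r=\mathbb P[Y=1]$ and $s=\mathbb P[Y\ne D]$:

$$\begin{aligned}\rho(1,1)&=\tfrac12(p+r-s),&\rho(0,1)&=\tfrac12(p-r+s),\\ \rho(1,0)&=\tfrac12(r+s-p),&\rho(0,0)&=1-\tfrac12(p+r+s).\end{aligned}\tag{A.1}$$

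The data have coordinates $(q_j,r_j,t_j)$. For numbers $(p_j,s_j)$, put $a_j=\max\{|p_j-q_j|,|s_j-t_j|\}$.

**Lemma A.2.** *Let $K=2$. Every explanation satisfies $a_j\le e_j$ and*

$$|r_j-r_k|+|s_j-s_k|\le|p_j-p_k|\quad\text{for all }j,k.\tag{A.2}$$

*Conversely, suppose real numbers $(p_j,s_j)$ satisfy (A.2) and make the cells (A.1) nonnegative at each $(p_j,r_j,s_j)$. Then there is an explanation with $e_j=a_j$. Nonnegativity is automatic if judge $j$'s observed cells are at least $a_j$ for every $j$.*

*Proof.* By (A.1), the four monotonicity conditions in Lemma A.1(i) read $\Delta p\ge\pm\Delta r\pm\Delta s$, which is (A.2). With $r_j$ fixed, each cell differs from its observed value by $\frac12|(p_j-q_j)\pm(s_j-t_j)|\le a_j$. The two treated differences sum to $a_j$. Apply Lemma A.1(ii). ∎

Below, lengths and Lipschitz constants of planar paths refer to the $\ell^1$ norm.

**Lemma A.3 (Detours).** *Let $\varphi=(\varphi_1,\varphi_2):[0,1]\to\mathbb R^2$ be $(1-\sigma)$-Lipschitz, with $\sigma\in[0,1]$. Suppose each judge has a point $u_j\in[0,1]$ with*

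$$\max\{|q_j-u_j|,\ |r_j-\varphi_1(u_j)|,\ |t_j-\varphi_2(u_j)|\}\le\eta.$$

*For an integer $N\ge1$, let $\Lambda=(4\eta N-\sigma)^+$. There are a 1-Lipschitz path $\psi:[0,1+\Lambda]\to\mathbb R^2$ from $\varphi(0)$ to $\varphi(1)$ and numbers $(p_j,s_j)$ such that*

$$\psi(p_j)=(r_j,s_j)\qquad\text{and}\qquad a_j\le\eta+1/N+\Lambda.$$

*In particular, (A.2) holds.*

*Proof.* Divide $[0,1]$ into blocks $I_n=[(n-1)/N,n/N]$. On each block, follow $\varphi$ with two detours:

- At a maximizer of $\varphi_1$ on $I_n$, raise the first coordinate by $\eta$ and return.
- At a minimizer of $\varphi_1$ on $I_n$, lower the first coordinate by $\eta$ and return.

The resulting piece has length at most $(1-\sigma)/N+4\eta\le(1+\Lambda)/N$. Traverse it at constant speed during the interval $(1+\Lambda)I_n$. Concatenating the pieces gives $\psi$.

Suppose $u_j\in I_n$. Then $r_j\in[\min_{I_n}\varphi_1-\eta,\ \max_{I_n}\varphi_1+\eta]$, and $\psi_1$ attains both endpoints on $(1+\Lambda)I_n$. By continuity, $\psi_1(p_j)=r_j$ for some $p_j$ in that interval. Hence $|p_j-u_j|\le1/N+\Lambda$.

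The detours leave the second coordinate unchanged, so $s_j=\psi_2(p_j)$ is a value of $\varphi_2$ on $I_n$. Hence $|s_j-\varphi_2(u_j)|\le1/N$. The triangle inequality bounds $a_j$. ∎

### A.2 Proof of Proposition 1

Let $m_d(u)=\mathbb P[Y_d=1\mid U=u]$ in the benchmark. A judge with threshold $u$ would have coordinates $(u,\varphi_1(u),\varphi_2(u))$, where

$$\varphi_1(u)=\int_0^um_1+\int_u^1m_0,\qquad \varphi_2(u)=\int_0^u(1-m_1)+\int_u^1m_0.$$

Almost everywhere,

$$|\varphi_1'|+|\varphi_2'|=\max\{|2m_1-1|,|2m_0-1|\}\le1-2\kappa.$$

Each coordinate is the probability of an event. So Lemma A.3 applies with $\sigma=2\kappa$ and $u_j$ equal to judge $j$'s benchmark threshold.

(i) If $\kappa<2\eta$, the bound exceeds one, and $(p_j,s_j)=(r_j,0)$ gives an explanation.

Otherwise, take $N=\lfloor\kappa/(2\eta)\rfloor\ge\kappa/(4\eta)$. Then $\Lambda=0$ and $a_j\le\eta+4\eta/\kappa\le5\eta/\kappa$. Evaluate (A.1) along $(u,\psi(u))$. The treated cells are nondecreasing, and they vanish at $u=0$ because $\psi(0)=\varphi(0)$. The untreated cells are nonincreasing, and they vanish at $u=1$ because $\psi(1)=\varphi(1)$. All cells are therefore nonnegative, and Lemma A.2 applies.

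(ii) Take $\sigma=0$ and $N=\lceil1/(2\sqrt\eta)\rceil$. The cell condition forces $\sqrt\eta\le1/20$, so

$$a_j\le\eta+2\sqrt\eta+(2\sqrt\eta+4\eta)\le5\sqrt\eta.$$

Lemma A.2 applies again. ∎

### A.3 Proof of Corollary 2

In (i) and (ii), let $\rho$ be the design of the given explanation. Each of its cells is within $\varepsilon$ of the observed cell.

(i) For each $j$ and $y$, move mass $\varepsilon$ from cell $(y,1)$ to cell $(y,0)$. This preserves monotonicity and the outcome distributions. The new treated cells lie in $[0,\pi_j(y,1)]$. The construction in Lemma A.1(ii) then has $D\le T$ and $e_j\le3\varepsilon$.

(ii) Relabeling $Y$ if needed, let $C_j=\mathrm{Cov}(Y,T\mid Z=j)\ge\nu$. The covariance of $Y$ and $D$ under $\rho_j$ differs from $C_j$ by

$$(1-r_j)[\rho_j(1,1)-\pi_j(1,1)]-r_j[\rho_j(0,1)-\pi_j(0,1)],$$

which is at most $\varepsilon$ in absolute value.

Put $g=\varepsilon+\varepsilon/(4\nu)$. Add $g$ to cells $(1,1)$ and $(0,0)$, and subtract it from the other two. Since $\nu\le1/4$, we have $g+\varepsilon\le\varepsilon/\nu\le\nu$, so the cells stay nonnegative. Monotonicity, $r_j$ and $p_j\in[\nu,1-\nu]$ are unchanged.

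The new covariance $C_j'$ satisfies $\varepsilon/(4\nu)\le C'_j-C_j\le\varepsilon/\nu$ and $\nu\le C_j'\le1/4$. Thus $\lambda_j=C_j/C_j'\in(0,1]$ satisfies

$$\varepsilon/\nu\le1-\lambda_j\le\varepsilon/\nu^2.$$

Generate $T$ by flipping $D=0$ and $D=1$ at random, with respective probabilities

$$(1-\lambda_j)p_j+(q_j-p_j)\qquad\text{and}\qquad(1-\lambda_j)(1-p_j)-(q_j-p_j).$$

Both are nonnegative because $|q_j-p_j|\le\varepsilon$, and they sum to $1-\lambda_j$. The resulting $T$ has mean $q_j$ and covariance $\lambda_jC_j'=C_j$ with $Y$. It therefore reproduces $\pi_j$, with $e_j\le1-\lambda_j$.

(iii) Repeat the proof of Proposition 1(i) with $N=\lfloor\kappa M/(4\eta)\rfloor$ and a different timing. In each block, spend time $\kappa/N$ on the detours, at speed $4\eta N/\kappa\le M$. Follow $\varphi$ during the remaining time, accelerated by the factor $1/(1-\kappa)\le2$.

Then $\psi$ is 1-Lipschitz, $\psi_1$ is $M$-Lipschitz, and $a_j\le\eta+8\eta/(\kappa M)$. In the construction of Lemma A.1(i), the MTE equals $\Delta r/\Delta p$ between consecutive thresholds and zero elsewhere. ∎

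### A.4 Proof of Proposition 2

Order the judges so that $q_1\le\dots\le q_J$, and define

$$v_i(y)=[\pi_i(y,1)-\pi_{i+1}(y,1)]^++[\pi_{i+1}(y,0)-\pi_i(y,0)]^+.$$

Replacing $\pi$ by the benchmark changes $\sum_yv_i(y)$ by at most $4\eta$. For the benchmark, with thresholds $u_j$, this sum equals $2(u_i-u_{i+1})^+\le4\eta$. Hence $\sum_yv_i(y)\le8\eta$.

Set

$$\rho_j(y,1)=\pi_j(y,1)+\sum_{i<j}v_i(y),\qquad\rho_j(y,0)=\pi_j(y,0)-\sum_{i<j}v_i(y).$$

These cells are nonnegative, monotone as Lemma A.1(i) requires, and have outcome distributions $f_j$. Lemma A.1(ii) gives an explanation with $p_1\le\dots\le p_J$ and $e_j\le8\eta(J-1)$. ∎

### A.5 Proof of Proposition 3

In each example, the listed judges have equal caseloads. If fewer than $J$ are listed, I split one judge's caseload among identical copies. This cannot lower the bound, because keeping only the least misclassified copy gives an explanation of the original data. Let $\bar e$ be the average rate of an arbitrary explanation.

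**(i)** In the benchmark, let $m_0=m_1$ equal $\kappa$ on $[1/4,3/4]$ and $1/2$ elsewhere. On that interval, $\varphi_1$ is a constant $r^\circ$, $\varphi_2$ has slope $1-2\kappa$, and all cells are at least $1/8$. Put

$$n=\min\{\lfloor J/2\rfloor,\lceil\eta^{-1/2}\rceil\},\qquad\delta=\min\{\eta/(4\kappa),\,1/(2n)\}.$$

For $i=1,\dots,n$, take a pair of judges with $q=1/4+i\delta$, $t=\varphi_2(q)$ and $r=r^\circ\pm\eta$. Each cell moves by $\eta/2$, so the data satisfy the requirements.

Suppose $\bar e<\delta/8$. By Markov's inequality, at least $n/2$ pairs have rates summing to at most $4\bar e$. Order the judges of these pairs by $p_j$. Each has $|p_j-q_j|<\delta/2$, so the two members of a pair are consecutive.

By (A.2), $p-s$ rises by at least $|\Delta r|$ at each step. Its total rise is therefore at least $2\eta\cdot n/2=\eta n$.

On the other hand, $q-t$ varies by at most $2\kappa n\delta\le\eta n/2$ across judges. For the first and last judges, $p-s$ is within $2e_j\le8\bar e$ of $q-t$. Thus $\eta n\le\eta n/2+16\bar e$.

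In all cases, then,

$$\bar e\ge\min\Big\{\frac\delta8,\frac{\eta n}{32}\Big\}=\min\Big\{\frac\eta{32\kappa},\frac1{16n},\frac{\eta n}{32}\Big\}.$$

The claim follows from $\min\{J/3,\eta^{-1/2}\}\le n\le2\eta^{-1/2}$.

**(ii)** Use the benchmark $m_0=m_1=1/2$. With $\delta=\min\{\eta,1/(4J)\}$, let

$$q_j=1/2+j\delta,\qquad t_j=1/2,\qquad r_j=1/2+(-1)^j\eta.$$

Assumption 3 and (2) give $p_{j+1}-p_j\ge2\eta$. This is impossible if $J\ge4/\eta$, because then $2\eta(J-1)>1$.

For $j<k$, it also implies $e_j+e_k\ge(2\eta-\delta)(k-j)\ge\eta(k-j)$. Pairing $j$ with $J+1-j$ yields $\bar e\ge\eta\lfloor J^2/4\rfloor/J\ge\eta J/5$.

**(iii)** In the benchmark, the potential outcomes are independent of $U$. With probability $1/2$, $(Y_1,Y_0)=(1,2)$. Otherwise, each is uniform on the $K$ values. Put

$$\delta=\eta/3,\qquad n_0=\lceil1/(4\delta)\rceil+1,\qquad n=\min\{\lfloor J/4\rfloor,n_0\}.$$

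Index $4n$ judges by $i\in\{0,\dots,n-1\}$ and $l\in\{0,1,2,3\}$. Judge $(i,l)$ has benchmark threshold $q=1/5+2i\delta\le4/5$. Alter that judge's distribution by moving mass $l\delta\le\eta$ from cell $(2,0)$ to cell $(3,0)$. Before the move, cell $(2,0)$ is at least $1/10+1/(10K)$, so all cells remain at least $1/(10K)$.

Judges with different $i$ differ in $f(1)$ by at least $\delta$. Judges with different $l$ differ in $f(3)$ by at least $\delta$. By (2), the $4n$ thresholds $p_j$ are pairwise at least $\delta$ apart.

If $n=n_0$, this is impossible, since $(4n_0-1)\delta>1$. That case occurs whenever $J\ge4/\eta$, because $n_0<3/(4\eta)+2\le1/\eta$.

Otherwise, $n=\lfloor J/4\rfloor\ge J/7$. Let $c$ be the midpoint of the values $q_j$. Pairing the thresholds from the outside in shows that the average of $|p_j-c|$ is at least $n\delta$. The average of $|q_j-c|$ is at most $n\delta/2$. Hence $\bar e\ge n\delta/2\ge\eta J/42$. ∎

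### A.6 Proof of Proposition 4

Let $x_j=(f_j(1),f_j(2))$, and use the norm $\|(a,b)\|=\max\{|a|,|b|,|a+b|\}$, whose unit ball has area 3. We have $\|x_j-x_k\|\le\mathrm{TV}(f_j,f_k)$. By (2), an explanation requires an ordering of the judges whose $J-1$ increments have norms summing to at most one.

Fix an ordering. The increments have a joint density bounded by $B^{J-1}$. The set of increments whose norms sum to at most one is the unit ball of a norm on $\mathbb R^{2J-2}$.

For any norm on $\mathbb R^m$, the integral $\int e^{-\|x\|}dx$ equals $m!$ times the volume of the unit ball. In the plane this integral is 6, so the set above has volume $6^{J-1}/(2J-2)!$.

A union bound over orderings gives

$$\frac{J!\,(6B)^{J-1}}{(2J-2)!}\le J\Big(\frac{6B}J\Big)^{J-1}.\qquad∎$$

### A.7 Proof of Proposition 5

(i) If $\max_je_j\le\varepsilon$, Lemma A.2 gives

$$|r_j-r_k|+|t_j-t_k|\le|p_j-p_k|+2\varepsilon\le|q_j-q_k|+4\varepsilon.$$

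This proves the lower bound.

For the upper bound, write $V=V_\kappa$. If $V=0$, take $(p_j,s_j)=(q_j,t_j)$. Otherwise, the cell condition implies $V\le\kappa$. Following McShane (1934), define

$$G_\pm(u)=\min_k\{r_k\pm t_k+(1-2\kappa)|u-q_k|\}+V/2.$$

Both functions are $(1-2\kappa)$-Lipschitz, and $|G_\pm(q_j)-(r_j\pm t_j)|\le V/2$.

Therefore $\varphi=\frac12(G_++G_-,\ G_+-G_-)$ satisfies Lemma A.3 with $u_j=q_j$, $\eta=V/2$ and $\sigma=2\kappa$. Taking $N=\lfloor\kappa/V\rfloor$ gives $\Lambda=0$ and $a_j\le V/2+2V/\kappa\le3V/\kappa$. Apply Lemma A.2.

(ii) Apply Hoeffding's inequality to the $4^K$ sets of cells of each judge. With probability at least $1-\alpha$, $\mathrm{TV}(\hat\pi_j,\pi_j)\le b_j$ for all $j$.

On this event, (2) shows that each edge length is at most $|p_j-p_k|$. Joining the judges of $S$ in the order of $p_j$ gives a spanning tree. Thus $L(S)\le\max_Sp_j-\min_Sp_j$, which is at most one and at most $R(S)+2\max_je_j$. ∎

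### A.8 Proof of Equation (3)

Let $s^\circ(u)=m+(1-2m)u$. Independence of $Y$ and $T$ given the judge implies

$$|t_j-s^\circ(q_j)|=|r_j-m|\,|1-2q_j|\le h.$$

Put $w=h(1-2m)/m$. Define a 1-Lipschitz path $(r(u),s(u))$, $u\in\mathbb R$, by alternating two phases:

- For time $2h$, $r$ crosses $[m-h,m+h]$ at unit speed while $s$ is fixed. Successive crossings go in opposite directions.
- For time $w$, $r$ is fixed while $s$ rises at unit speed.

The difference $s-s^\circ$ falls by $2h(1-2m)$ in the first phase and rises by the same amount in the second. We can therefore choose the starting value so that $|s-s^\circ|\le h(1-2m)$ throughout.

Every level in $[m-h,m+h]$ is visited with gaps of at most $4h+w$. So each judge has a time $p_j$ with $r(p_j)=r_j$ and

$$|p_j-q_j|\le2h+w/2=h\big(1+\tfrac1{2m}\big)=:\varepsilon.$$

With $s_j=s(p_j)$ and $m\ge1/4$,

$$|s_j-t_j|\le h(1-2m)+(1-2m)\varepsilon+h=\varepsilon+h(1-4m)\le\varepsilon.$$

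Lemma A.2 completes the proof. ∎
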